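\documentclass[a4paper]{amsart}
\usepackage{amssymb}
\usepackage{braket}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\newcommand{\id}{\mathrm{id}}
\newcommand{\CC}{\mathbb C}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\eps}{\varepsilon}

\title[Constant-depth fan-out circuits for states of bounded width]
{Constant-depth fan-out circuits for weighted OBDD and matrix product states of bounded width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We show that every $n$-qubit matrix product state of bounded bond dimension,
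and so every state given by a weighted OBDD of bounded width,
is prepared exactly by a constant-depth circuit of single-qubit and unbounded fan-out gates
on $O(n^{1+\eps})$ qubits.
No symmetry, translation invariance or decay of correlations is assumed.
For tree tensor networks of bounded bond dimension,
which include structured weighted d-DNNF of bounded width,
we obtain depth $O(\log\log\log n)$.
The constants depend only on the width and on $\eps>0$.
With all-to-all connectivity,
the fan-out gates can be replaced by measurements and feedforward.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
A succinct classical description of a quantum state can often be compiled into a circuit that prepares it.
Hegeman, Lee and Laarman \cite{HLL} do this for weighted d-DNNF, with linearly many gates.
Their circuit builds a superposition of certificates,
and erases each certificate by evaluating the d-DNNF on the assignment it certifies.

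Evaluation limits how shallow this approach can become.
It is $\mathsf{NC}^1$-complete already for ordered binary decision diagrams (OBDD) of width five \cite{Bar},
and $\mathsf{NC}^1$ is not known to have polynomial-size quantum circuits of constant depth,
even with unbounded fan-out gates.
We show that state preparation does not share this limit.
With fan-out gates,
\emph{every} matrix product state (MPS) of bounded bond dimension can be prepared exactly
in constant depth and almost linear size.
For structured weighted DNNF of bounded width, deterministic or not,
depth $O(\log\log\log n)$ suffices.

A fan-out gate can be performed in constant depth by measurements and feedforward.
Which MPS can be prepared in constant depth by such adaptive circuits
has been studied intensively \cite{Smith,SV,SH,ZGS},
and the known protocols need tensors with special structure.
Our result shows that no such structure is needed
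once $O(n^{1+\eps})$ ancillas and all-to-all connectivity are allowed.
To our knowledge, the best depth that followed from earlier work
for all MPS of bounded bond dimension, at polynomial size,
was $O(\log n/\log\log n)$ (see Section~\ref{sec:related}).

The bound on the width is essential to our proofs,
and we do not obtain these depths for general d-DNNF.
The theorems assert that circuits exist.
We have not tried to control how the constants grow with the width.

\subsection*{Structure of the paper}
After the definitions (Section~\ref{sec:defs}) come the results (Section~\ref{sec:main})
and an informal account of the method (Section~\ref{sec:overview}).
Sections~\ref{sec:alg} to~\ref{sec:complexity} prove the constant-depth theorem,
and Section~\ref{sec:trees} treats trees.
Section~\ref{sec:related} discusses earlier work and the ideas we borrow.
Three lemmas are proved in the appendices.

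\section{Definitions}\label{sec:defs}
\subsection{States of bounded width}
A \emph{weighted DNNF} $D$ is a circuit of weighted $+$-gates and $\times$-gates over literals,
in which the inputs of each $\times$-gate have disjoint sets of variables.
It is a \emph{weighted d-DNNF} if moreover the inputs of each $+$-gate have disjoint supports.
If $D\neq0$, its \emph{state} is the normalization of $\sum_x D(x)\ket x$.

A \emph{vtree} is a rooted binary tree whose leaves are the variables.
We identify a node with the set of variables below it.
A vtree is \emph{linear} if every internal node has a leaf as a child,
so that it amounts to a variable order.
For a state $\psi$ and a set $X$ of qubits,
let $V_X$ be the support of the reduced state of $\psi$ on $X$.
For disjoint $X,Y$ we have $V_{X\cup Y}\subseteq V_X\otimes V_Y$.

\begin{definition}
A state has \emph{width at most $w$} over a vtree if $\dim V_X\le w$ for every node $X$.
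\end{definition}

For $w\ge2$ these are the tree tensor network states of bond dimension at most $w$,
or the MPS of bond dimension at most $w$ if the vtree is linear.

A weighted DNNF is \emph{structured of width $w$} if the variable set of every gate is a node of one vtree,
the inputs of every $+$-gate have equal variable sets,
every $\times$-gate splits a node into its two children,
and at most $w$ gates belong to each node.
Its state has width at most $w$,
because $V_X$ lies in the span of the gates belonging to $X$.
Likewise, a levelled weighted OBDD with at most $w$ nodes per level
describes an MPS of bond dimension at most $w$.

\subsection{Quantum state preparation}
Our circuits consist of arbitrary single-qubit gates and \emph{fan-out gates}
$\ket{a,b_1,\dots,b_q}\mapsto\ket{a,b_1\oplus a,\dots,b_q\oplus a}$,
acting on any qubits.
A circuit \emph{prepares} a state, or \emph{implements} an isometry,
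if it does so without error and returns all ancillas to $\ket0$.
It \emph{block-encodes} a vector or linear map $M$
if it acts as $M$ after specified qubits are projected onto $\ket 0$.

\begin{fact}\label{fact:tools}
The following have circuits of constant depth on $\poly(n)$ qubits.
\begin{enumerate}
\item[(a)] The map $\ket{x,y}\mapsto\ket{x,y\oplus f(x)}$,
for any $f$ with a threshold circuit of constant depth and size $\poly(n)$ \cite{HS,TT}.
\item[(b)] Any state on $O(\log n)$ qubits \cite{Ros}.
\item[(c)] Any unitary on $O(\log n)$ qubits (\cite{Cao}, see also \cite{NSY}).
\end{enumerate}
\end{fact}

Part (c) is used only for trees.
By fanning out the control qubit,
any circuit can be controlled at a constant factor in depth.
By (a), a register can be swapped in constant depth
with the one among $\poly(n)$ others that is marked by a control bit.
We call this \emph{routing}.

\begin{fact}[Exact amplitude amplification \cite{BHMT,GSLW}]\label{fact:amp}
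Suppose that a circuit block-encodes $cW$,
where $W$ is a unit vector or a partial isometry and $c=\Omega(1)$.
Then $W$ can be block-encoded by $O(1)$ uses of the circuit, its inverse,
single-qubit gates and reflections about $\ket{0\cdots0}$.
If $W$ is a unit vector or an isometry, the new circuit prepares or implements it.
\end{fact}

The \emph{Choi state} of an isometry $W$ with domain $\CC^e$ is
$e^{-1/2}\sum_\alpha\ket\alpha\otimes W\ket\alpha$.
Its first register is the \emph{reference}.
Projecting an input register and the reference onto the maximally entangled state
block-encodes $W/e$.
Fact~\ref{fact:amp} therefore gives:

\begin{fact}\label{fact:choi}
An isometry with a domain of bounded dimension can be implemented with $O(1)$ uses of
a circuit preparing its Choi state and of the inverse circuit, plus constant depth.
\end{fact}

\subsection{Chains}
An \emph{algebra} is a block-diagonal matrix algebra
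$\cA=\bigoplus_i M_{a_i}\subseteq M_d$ with $d=\sum_i a_i$.
Its dimension is $\sum_i a_i^2\ge d$.
A \emph{channel} $\cA\to\cB$ is a completely positive trace-preserving map.
We extend it to $M_d$ by first deleting the entries outside the blocks.
An \emph{isomorphism} is a bijective channel of the form $\rho\mapsto U\rho U^*$ with $U$ unitary.
Matrices in an algebra carry the Frobenius norm.
For a linear map $E$ between algebras,
$\|E\|$ is the induced norm and $s_1(E)\ge s_2(E)\ge\cdots$ are the singular values,
continued by zeros.

\begin{definition}
A \emph{chain} $E$ is a sequence of channels $E_k\colon\cA_{k-1}\to\cA_k$, $1\le k\le m$,
with $\cA_k\subseteq M_{d_k}$.
If $E_k$ has Kraus operators $A_{k,x}$, the \emph{vector} of the chain is
\[
\Psi(E)=\sum_{x_1,\dots,x_m}\ket{x_1\cdots x_m}\otimes\ket{A_{m,x_m}\cdots A_{1,x_1}},
\qquad \ket A=\sum_a\ket a\otimes A\ket a .
\]
We call $x_k$ the \emph{letter} at \emph{site} $k$,
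and the two registers of $\ket A$ the input and output \emph{bonds}.
\end{definition}

We use the same formula for completely positive maps that do not preserve the trace.
In general $\|\Psi(E)\|^2=\tr E_m\cdots E_1(I)$, which equals $d_0$ for a chain.
The vector of a single site purifies the Choi matrix
$J(E_k)=\sum_x\ket{A_{k,x}}\bra{A_{k,x}}$.
The vector of a concatenation is obtained by contracting the two adjacent bonds with $\sum_a\bra{aa}$.
We always take $O(1)$ Kraus operators per site.
Any two such choices differ by a unitary on the padded letter register,
so the choice affects circuits only by constant depth.

By the canonical form of MPS \cite{Schon},
an MPS of bond dimension $w$ is the vector of a chain with
$\cA_k=M_{d_k}$, $d_k\le w$ and $d_0=d_m=1$.

\subsection{Shallow chains}
In Sections~\ref{sec:alg} and~\ref{sec:correct},
chains have length at most $n$ and algebras have dimension at most a constant $R$.
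We may assume that $n$ is large compared with $R$.
A circuit is \emph{shallow} if it has depth $O(1)$ and $n^{O(1)}$ qubits.
An isometry is shallow if a shallow circuit implements it,
and a nonzero vector is shallow if a shallow circuit prepares its normalization.
A chain is shallow if the vector of \emph{each of its intervals} is shallow.
In every lemma, the constants in the conclusion depend only on $R$
and on the constants in the hypotheses.

\section{Main results}\label{sec:main}
Our main theorem concerns linear vtrees.

\begin{theorem}\label{thm:line}
Fix $w$ and $\eps>0$.
Every $n$-qubit state of width at most $w$ over a linear vtree
is prepared by a circuit of single-qubit and fan-out gates
of depth $O(1)$ on $O(n^{1+\eps})$ qubits.
The constants depend only on $w$ and $\eps$.
\end{theorem}

A different argument handles all vtrees.

\begin{theorem}\label{thm:tree}
Fix $w$ and $\eps>0$.
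Every $n$-qubit state of width at most $w$ over any vtree
is prepared by a circuit of single-qubit and fan-out gates
of depth $O(\log\log\log n)$ on $O(n^{1+\eps})$ qubits.
The constants depend only on $w$ and $\eps$.
\end{theorem}

For example, the uniform superposition over the models of a satisfiable CNF
falls under Theorem~\ref{thm:line} if its primal graph has bounded pathwidth,
and under Theorem~\ref{thm:tree} if it has bounded treewidth.

A fan-out gate on $q$ qubits can be performed deterministically in constant depth
with $O(q)$ ancillas, two-qubit gates, measurements,
and Pauli corrections given by parities of the outcomes \cite{BKP}.
Hence:

\begin{corollary}\label{cor:adaptive}
The bounds of Theorems~\ref{thm:line} and~\ref{thm:tree} also hold for
circuits of one- and two-qubit gates with all-to-all connectivity,
mid-circuit measurements and parity feedforward.
\end{corollary}

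Determinism lets us combine many incompatible variable orders.

\begin{corollary}\label{cor:ddnnf}
Let $D\ne0$ be a weighted d-DNNF that consists of $O(1)$ levels of gates of arbitrary fan-in
on top of structured subcircuits of bounded width, each over its own linear vtree.
Then the state of $D$ is prepared by a circuit of single-qubit and fan-out gates
of depth $O(1)$ on $\poly(|D|)$ qubits.
\end{corollary}

\section{Construction overview}\label{sec:overview}
A certificate in an OBDD records the node visited at every level.
We never write these nodes down.
Instead we view the current node as a quantum memory,
on which each level acts by a channel,
and ask what the memory retains.

\begin{example}
Let the letters be permutations $x$ of five points,
with Kraus operators $\pi_x/\sqrt{120}$, where $\pi_x$ is the permutation matrix.
The vector of this chain stores a sequence of permutations together with its product,
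and computing that product is $\mathsf{NC}^1$-complete.
The channel, however, only remembers whether the memory lies
in the span of $(1,1,1,1,1)$ or in its orthogonal complement.
It factors through $\CC\oplus\CC$, and this one bit is passed on unchanged.
So, up to gates on neighboring registers, the vector is a weighted GHZ state.
\end{example}

With arbitrary site-dependent weights,
different parts of the memory are forgotten at different and varying rates.
We follow the number $r$ of linear degrees of freedom that survive a single site,
and assign to each site a \emph{loss} that measures how much it damages them.
There are two cases.
\begin{itemize}
\item On an interval of bounded total loss,
the chain is a perturbation of a simpler one:
a chain of isomorphisms, or a chain that passes through smaller algebras.
We prepare the simpler chain with a few cuts, placed in superposition,
and filter the letters to obtain the true chain.
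\item An interval that consists of $\Theta(\log n)$ pieces of constant loss
forgets a degree of freedom up to an inverse polynomial error.
It has few enough pieces to be prepared by brute force.
We merge it into a single site, and $r$ drops by one.
\end{itemize}
The depth of this recursion depends only on the width.
The delicate point is that the size of the perturbation must be \emph{linear} in the loss,
since a sum of square roots of losses can be unbounded.
All approximations are removed by the filters, so the result is exact.

For trees, we prepare the Choi states of many pieces at once
and join all of them simultaneously by port-based teleportation, which needs no corrections.

\section{The state preparation algorithm}\label{sec:alg}
We first give rules for building shallow chains, and then the recursion that applies them.
The first lemma is essentially known \cite{GGJ}.
Appendix~\ref{app:boost} contains a proof.

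\begin{lemma}\label{lem:boost}
If a shallow circuit block-encodes a vector of norm at least $n^{-O(1)}$,
then that vector is shallow.
\end{lemma}

\begin{lemma}\label{lem:basic}
The following chains are shallow:
\textup{(i)} chains of length $O(\log n)$;
\textup{(ii)} chains of isomorphisms;
\textup{(iii)} concatenations of $O(1)$ shallow chains.
\end{lemma}
\begin{proof}
Part (i) is Fact~\ref{fact:tools}(b).

For (ii), number the blocks of all algebras consistently with the isomorphisms.
Then $E_k$ has Kraus operators $U_kP_{k-1,i}$,
where $P_{k-1,i}$ projects onto block $i$ of $\cA_{k-1}$.
The vector is $\sum_i\ket i^{\otimes m}\ket{U_m\cdots U_1P_{0,i}}$,
which is obtained from a state on $O(1)$ qubits by fanning out $i$.

For (iii), prepare the normalized vectors of two adjacent intervals,
and project the two bonds of dimension $d$ between them onto the maximally entangled state.
This gives the normalized vector of their union with amplitude $1/d$.
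Apply Fact~\ref{fact:amp}.
\end{proof}

Let $N_k\colon M_{d_{k-1}}\to M_{d_k}$ be the map $\rho\mapsto\tr(\rho)I$.
Its Kraus operators are the matrix units $\ket b\bra a$, and $J(N_k)=I$.

\begin{lemma}[Cutting]\label{lem:cut}
Let $B$ be a shallow chain and let $F_k=B_k+\gamma_kN_k$ with $\gamma_k\ge0$.
Then $\Psi(F)$ is shallow, and $\|\Psi(F)\|^2=d_0\prod_k(1+\gamma_kd_k)$.
\end{lemma}
\begin{proof}
As Kraus operators of $F_k$ take those of $B_k$, marked by a flag $0$,
and the operators $\sqrt{\gamma_k}\ket b\bra a$, with flag $1$ and letter $(a,b)$.
A set $S$ of flagged sites splits the chain into $|S|+1$ possibly empty intervals, its \emph{gaps}.
The component of $\Psi(F)$ with flags $S$ is
\[
\prod_{k\in S}\sqrt{\gamma_k}\;\bigotimes_{\text{gaps }I}\Psi(B_I).
\]
Here the output bond of a gap is stored as the letter $a$ of the next flagged site,
and its input bond as the letter $b$ of the previous one.
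At the two ends, the bonds of $\Psi(F)$ are used instead.
An empty gap contributes $\sum_a\ket{aa}$.

The squared norm of this component is $d_0\prod_{k\in S}\gamma_kd_k$.
This gives the stated norm, and it shows that the flags are independent.
So prepare flag $k$ in the state proportional to $\ket0+\sqrt{\gamma_kd_k}\ket1$.
For each of the $O(n^2)$ intervals $I$, compute whether it is a gap.
Controlled on this bit, prepare the normalization of $\Psi(B_I)$ in private registers
and route it into place.
Then uncompute the bits from the flags.
All intervals are handled in parallel.
\end{proof}

\begin{lemma}[Perturbation]\label{lem:perturb}
Let $E$ and $B$ be chains on the same algebras with $\sum_k\|E_k-B_k\|=O(1)$.
If $B$ is shallow, then so is $E$.
\end{lemma}
\begin{proof}
The hypotheses pass to intervals, so it is enough to prepare $\Psi(E)$.
Let $\gamma_k$ be the operator norm of $J(E_k)-J(B_k)$, and put $F_k=B_k+\gamma_kN_k$.
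Then $\sum_k\gamma_k=O(1)$,
so $\Psi(F)$ is shallow and has norm $O(1)$ by Lemma~\ref{lem:cut}.

We have $J(E_k)\le J(F_k)$.
If one positive matrix is dominated by another,
then a purification of the first is obtained from one of the second
by a contraction on the purifying register.
So there are contractions $M_k$ on the letters with
$(\bigotimes_kM_k)\Psi(F)=\Psi(E)$.
Block-encode all $M_k$ in parallel.
The resulting amplitude is $\|\Psi(E)\|/\|\Psi(F)\|=\Omega(1)$, and Fact~\ref{fact:amp} applies.
\end{proof}

If a chain is divided into consecutive \emph{groups} of sites,
the \emph{coarse chain} has one site for each group,
carrying the composition of the channels in that group.

\begin{lemma}[Grouping]\label{lem:group}
If every group and the coarse chain are shallow, then the chain is shallow.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:basic}(iii), it is enough to treat a union of consecutive groups.
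Let $\Psi_j$ be the vector of group $j$ and $\bar E_j$ its composed channel.
Put $F_j=\bar E_j+N_j/n$, with $N_j$ defined for the coarse chain.
The vector
\[
\Psi_j'=\ket0\Psi_j+n^{-1/2}\sum_{a,b}\ket{1,a,b}\otimes\ket a\ket b
\]
purifies $J(F_j)$.
Here the first qubit is a flag, the last two registers are the bonds, and unused registers are $\ket0$.
It is shallow, because its two terms are shallow and are distinguished by the flag.

Take a Schmidt decomposition $\Psi_j'=\sum_\alpha u_{j,\alpha}\otimes\ket{K_{j,\alpha}}$
between the other registers and the bonds, with orthonormal $u_{j,\alpha}$.
There are $O(1)$ terms, and the $K_{j,\alpha}$ are Kraus operators of $F_j$.
Since $J(F_j)\ge I/n$, each $K_{j,\alpha}$ has norm at least $n^{-1/2}$.
Projecting the bonds therefore block-encodes $u_{j,\alpha}$ with amplitude $\Omega(n^{-1/2})$,
and $u_{j,\alpha}$ is shallow by Lemma~\ref{lem:boost}.
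Preparing it under the control of $\alpha$ gives the Choi state of
$W_j\colon\ket\alpha\mapsto u_{j,\alpha}$.
So $W_j$ is shallow by Fact~\ref{fact:choi}.

By Lemma~\ref{lem:cut}, $\Psi(F)$ is shallow and has norm $O(1)$.
Prepare it with the Kraus operators $K_{j,\alpha}$ and apply all $W_j$.
This gives the contraction of the vectors $\Psi'_j$ along their bonds.
Projecting all flags onto $\ket0$ leaves the desired vector with amplitude $\Omega(1)$.
Apply Fact~\ref{fact:amp}.
\end{proof}

We can now describe the recursion.
A chain has \emph{type} $(R,r)$, where $0\le r\le R$,
if its algebras have dimension at most $R$ and $s_{r+1}(E_k)\le n^{-2}$ for all $k$.
The last condition is vacuous for $r=R$.
Let $\delta_0=\delta_0(R)>0$ be the constant of Lemma~\ref{lem:small} below.
A chain of type $(R,r)$ with $r\ge1$ is processed as follows.

\begin{enumerate}
\item \emph{Regularize.}
Follow each $E_k$ by $\rho\mapsto(1-\frac1n)\rho+\tr(\rho)I/(nd_k)$,
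and call the result $E_k$ again.
The added channel has norm at most $1$, so the type is preserved.
By Lemma~\ref{lem:perturb}, it is enough to show that the new chain is shallow.

\item \emph{Assign losses.}
Put $\sigma_0=I/d_0$ and $\sigma_k=E_k(\sigma_{k-1})$, so that $I/(nR)\le\sigma_k\le I$.
Give $\cA_k$ the \emph{weighted} inner product
$\tr(X^*\sigma_k^{-1/2}Y\sigma_k^{-1/2})$.
Write $t_j$ for singular values with respect to the weighted inner products.
The \emph{loss} of site $k$ is $\delta_k=1-t_r(E_k)^2$.

\item \emph{Form segments.}
Repeatedly split off the shortest prefix whose total loss exceeds $\delta_0$,
and call it a \emph{segment}.
What is left at the end has total loss at most $\delta_0$.
Each of these pieces is prepared as a perturbation of a simpler chain.

\item \emph{Merge segments.}
Group the segments $\ell=\lceil(6R/\delta_0)\ln n\rceil$ at a time,
and recurse on the coarse chain of the complete groups.
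\end{enumerate}

\section{Correctness}\label{sec:correct}
The weighted norm of a matrix lies between its Frobenius norm and $\sqrt{nR}$ times that norm.
Hence, for any linear map $M$ between two algebras of the chain,
\begin{equation}\label{eq:compare}
t_j(M)\le\sqrt{nR}\,s_j(M),\qquad s_j(M)\le\sqrt{nR}\,t_j(M).
\end{equation}
The weighted adjoint of $E_k$ is the Petz map \cite{Petz}
\[
E_k^\ddagger(Y)=\sigma_{k-1}^{1/2}\,E_k^*\bigl(\sigma_k^{-1/2}Y\sigma_k^{-1/2}\bigr)\,\sigma_{k-1}^{1/2},
\]
where $E_k^*$ is the Frobenius adjoint.
This map is a channel, because $E_k(\sigma_{k-1})=\sigma_k$.
So $E_kE_k^\ddagger$ is a channel with eigenvalues $t_j(E_k)^2$.
Every channel has norm at most $\sqrt R$, and powers of channels are channels.
Thus $t_j(E_k)\le1$ and $0\le\delta_k\le1$.

We need two stability statements with linear error.
The first is the dual form of Kitaev's factorization theorem.
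In bounded dimension, the diamond norm in it agrees with our norm up to constant factors.

\begin{fact}[Kitaev \cite{Kit}]\label{fact:kitaev}
Let $\Phi$ be a channel on $M_d$ with $\|\Phi^2-\Phi\|_\diamond\le\eta$,
where $\eta$ is sufficiently small.
Then there are an algebra $\cC$ and channels $H\colon M_d\to\cC$ and $G\colon\cC\to M_d$ with
$\|GH-\Phi\|_\diamond=O(\eta)$ and $\|HG-\id\|_\diamond=O(\eta)$.
\end{fact}

The second is proved in Appendix~\ref{app:rigid}.

\begin{lemma}\label{lem:rigid}
Let $\cA$ and $\cB$ both have dimension $R$,
and let $E\colon\cA\to\cB$ and $F\colon\cB\to\cA$ be channels with $\|EF-\id\|\le\eta$.
If $\eta$ is sufficiently small in terms of $R$,
then $E$ is within $O(\eta)$ of an isomorphism.
\end{lemma}

\begin{lemma}[Small loss]\label{lem:small}
There is $\delta_0>0$, depending only on $R$, with the following property.
If $\delta_k\le\delta_0$, then there is a channel $B_k\colon\cA_{k-1}\to\cA_k$ with
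$\|E_k-B_k\|=O(\delta_k+1/n)$ such that
\begin{itemize}
\item $B_k$ is an isomorphism, if $r=R$;
\item $B_k$ is a composition of two channels through an algebra of dimension $r$, if $r<R$.
\end{itemize}
\end{lemma}
\begin{proof}
Write $E=E_k$, $\Phi=EE^\ddagger$ and $\eta=\delta_k+1/n$.
We can make $\eta$ smaller than any given constant by the choice of $\delta_0$, as $n$ is large.
Since $t_r(E)>0$, both algebras have dimension at least $r$.
Let $V$ be spanned by eigenvectors of $\Phi$ for its $r$ largest eigenvalues,
and let $T=\Phi|_V$.

We claim that, in the \emph{unweighted} norm on $V$,
\begin{equation}\label{eq:linear}
\|\id-T\|=O(\eta).
\end{equation}
Using \eqref{eq:compare} here would lose a factor $\sqrt n$.
Consider instead
\[
Y=\eta\bigl((1+\eta)\,\id-T\bigr)^{-1}=\sum_{j\ge0}\frac{\eta}{(1+\eta)^{j+1}}\,T^j .
\]
This is a convex combination of restrictions of channels, so $\|Y\|\le\sqrt R$.
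The eigenvalues of $T$ lie in $[1-\eta,1]$, so those of $Y$ lie in $[\frac12,1]$.
Hence $\|Y^{-1}\|\le\|Y\|^{r-1}/|\det Y|=O(1)$.
Since $Y^{-1}=\id+(\id-T)/\eta$, this proves \eqref{eq:linear}.

If $r=R$, then both algebras have dimension $R$ and $V=\cA_k$.
So Lemma~\ref{lem:rigid} applies with $F=E^\ddagger$.

Now let $r<R$, and let $P$ be the weighted orthogonal projection onto $V$.
The weighted norm of $(\id-P)E$ is $t_{r+1}(E)$.
Applying \eqref{eq:compare} twice gives
\[
\|(\id-P)E\|\le nR\,s_{r+1}(E)\le R/n .
\]
In particular $\|PE\|=O(1)$.
Splitting $E=PE+(\id-P)E$ and using \eqref{eq:linear} on the first term, we find
\[
\|\Phi E-E\|=O(\eta),\qquad
\|\Phi^2-\Phi\|=\|(\Phi E-E)E^\ddagger\|=O(\eta).
\]
Apply Fact~\ref{fact:kitaev} to the extension of $\Phi$ to $M_{d_k}$.
As $HG$ is invertible, $\dim\cC\le d_k^2$.
Taking traces of linear maps,
\[
\dim\cC=\tr(HG)+O(\eta)=\tr(GH)+O(\eta)=\sum_jt_j(E)^2+O(\eta)=r+O(\eta).
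\]
So $\dim\cC=r$ when $\eta$ is small.
Let $\pi$ delete the entries outside the blocks of $\cA_k$.
Then $B_k=(\pi G)(HE)$ is within $O(\eta)$ of $\Phi E$, and hence of $E$.
\end{proof}

\begin{lemma}[Large loss]\label{lem:large}
If $\bar E$ is the composition of the channels in $\ell$ consecutive segments,
then $s_r(\bar E)\le n^{-2}$.
\end{lemma}
\begin{proof}
The product of the $r$ largest singular values is the norm of the $r$th exterior power,
so it is submultiplicative.
Since all $t_j(E_k)\le1$,
\[
t_r(\bar E)^r\le\prod_k\prod_{j\le r}t_j(E_k)\le\prod_k(1-\delta_k)^{1/2}
\le e^{-\ell\delta_0/2}\le n^{-3R}.
\]
Thus $t_r(\bar E)\le n^{-3}$, and \eqref{eq:compare} gives the claim for $n\ge R$.
\end{proof}

\begin{corollary}[Correctness]\label{cor:correct}
Every chain between algebras of bounded dimension is shallow.
\end{corollary}
\begin{proof}
We show that chains of type $(R,r)$ are shallow,
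by induction on $R$ and, for fixed $R$, on $r$.
Every channel has $s_1\ge R^{-1/2}$, so a chain of type $(R,0)$ is empty.
Let $r\ge1$, and process the chain as in Section~\ref{sec:alg}.

First consider an interval of total loss at most $\delta_0$.
Lemma~\ref{lem:small} gives a chain $B$ on it with $\sum_k\|E_k-B_k\|=O(1)$.
If $r=R$, then $B$ is shallow by Lemma~\ref{lem:basic}(ii).
If $r<R$, write $B_k=G_kH_k$ through an algebra of dimension $r$,
and use products of Kraus operators.
Up to the arrangement of the letter registers,
the vector of $B_i,\dots,B_j$ is that of
\[
H_i,\quad H_{i+1}G_i,\ \dots,\ H_jG_{j-1},\quad G_j .
\]
The middle part has type $(r,r)$, so it is shallow by the induction on $R$.
Then $B$ is shallow by Lemma~\ref{lem:basic}(iii).
In both cases the interval is shallow by Lemma~\ref{lem:perturb}.

A segment is such an interval followed by one site, so it is shallow.
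A union of at most $\ell=O(\log n)$ consecutive segments is then shallow
by Lemmas~\ref{lem:basic}(i) and~\ref{lem:group}.
By Lemma~\ref{lem:large}, the coarse chain of the complete groups has type $(R,r-1)$,
so it is shallow by the induction on $r$.
Lemma~\ref{lem:group} shows that the union of the complete groups is shallow.
The remaining segments and the final piece are attached by Lemma~\ref{lem:basic}(iii).

There are $O(R^2)$ types, and each step nests $O(1)$ applications of the lemmas.
So all constants depend only on $R$.
\end{proof}

\section{Complexity}\label{sec:complexity}
So far the number of qubits is a large polynomial.
We reduce it by using the construction only on short chains.

\begin{proof}[Proof of Theorem~\ref{thm:line}]
For every interval $I$ of qubits we have $\dim V_I\le w^2$.
Divide the line recursively into at most $b$ intervals at a time, in $O(\log_b n)$ levels.
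If $I$ is divided into $I_1,\dots,I_q$,
let $W_I$ be the inclusion $V_I\to V_{I_1}\otimes\dots\otimes V_{I_q}$,
written in orthonormal bases.
Applying these isometries level by level from the top,
followed by single-qubit changes of basis, prepares the state.

Place the reference of the Choi state of $W_I$ last.
Its reduced state on the first $j$ registers is supported on $V_{I_1\cup\dots\cup I_j}$.
So it is an MPS on at most $b+1$ sites, with local dimension and bond dimension at most $w^2$.
By Corollary~\ref{cor:correct} and Fact~\ref{fact:choi},
$W_I$ has a circuit of depth $O(1)$ on $O(b^C)$ qubits, where $C$ depends only on $w$.
There are $O(n)$ intervals.
Take $b=\lceil n^{\eps/C}\rceil$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ddnnf}]
We use induction on the $O(1)$ top levels, starting from Theorem~\ref{thm:line}
and discarding gates that compute zero.
The inputs of a $\times$-gate are prepared in parallel.
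For a $+$-gate with $k$ inputs,
let $v_1,\dots,v_k$ be the vectors of the weighted inputs,
extended by $\ket0+\ket1$ on missing variables.
They are orthogonal by determinism.
Prepare the normalization of $\sum_i\ket i\otimes v_i$
using Fact~\ref{fact:tools}(b), controlled preparations and routing.
Projecting $i$ onto the uniform superposition gives the state of the gate with amplitude $k^{-1/2}$.
Apply Lemma~\ref{lem:boost} with $n=|D|$.
\end{proof}

\section{Preparing states over arbitrary vtrees}\label{sec:trees}
Write $\ket\Omega=d^{-1/2}\sum_a\ket{aa}$.
We use the following form of probabilistic port-based teleportation \cite{IH}.
Appendix~\ref{app:ports} gives the circuit.

\begin{lemma}\label{lem:ports}
Fix $d$, and let $K$ be large.
There is a measurement on an \emph{input} and $K$ \emph{ports}, all of dimension $d$,
with outcomes $1,\dots,K$ and ``fail'', such that:
\begin{enumerate}
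\item it has a circuit of constant depth on $\poly(K)$ qubits;
\item outcome $j$ has a single Kraus operator,
proportional to $\bra\Omega_{\mathrm{in},j}\otimes\Theta$, where $\Theta$ acts on the other ports;
\item if the ports are maximally mixed and independent of the input,
it fails with probability $O(K^{-1/3})$.
\end{enumerate}
\end{lemma}

An \emph{isometric tree} is a rooted binary tree with a space of bounded dimension at each node,
and an isometry from the space of each internal node to the tensor product of those of its children.
It defines an isometry from the root to the leaves.
A \emph{heralded circuit} for it signals success with probability at least $1/2$,
and on success outputs exactly the Choi state of this isometry.
It may leave garbage in other registers.
We describe heralded circuits with measurements,
which are deferred by keeping the outcomes in registers.

\begin{lemma}\label{lem:step}
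Suppose that all isometric trees of height at most $h$ have heralded circuits of depth $T$ on $S$ qubits.
Then those of height at most $kh$ have heralded circuits of depth $T+O(1)$ on $2^{O(k^2h)}S$ qubits.
The constants depend only on the bound on the dimensions.
\end{lemma}
\begin{proof}
Cut the tree into at most $2^{kh}$ pieces of height at most $h$, in layers $0,\dots,k-1$.
Choose $K=2^{O(kh)}$ so that the failure probability in Lemma~\ref{lem:ports} is at most $2^{-kh}/4$.
For each piece $p$ in layer $i$ and each address $u\in\{1,\dots,K\}^i$,
prepare a copy $(p,u)$ of the Choi state of $p$.
There are $2^{O(k^2h)}$ copies.
Make $O(k^2h)$ parallel attempts at each and route the first success into place.
All copies are then obtained with probability at least $3/4$.

For every copy $(p,u)$ and every child piece $p'$ of $p$,
perform the measurement of Lemma~\ref{lem:ports}.
Its input is the register of $(p,u)$ that leads to $p'$,
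and its ports are the references of $(p',u1),\dots,(p',uK)$.
These measurements act on disjoint registers, so they are all done at once.
Call the copy of the root piece \emph{selected},
and call $(p',uj)$ selected if $(p,u)$ is selected and this measurement has outcome $j$.
Signal success if all copies were obtained and no measurement with a selected input fails.
Being selected is a conjunction of conditions on outcomes,
so the leaf registers of the selected copies can be routed to the output in constant depth.

For the analysis, perform the measurements layer by layer from the top.
Just before a measurement, the copies that provide its ports are untouched.
Their references are therefore maximally mixed and independent of the input.
By a union bound over the pieces,
some measurement with a selected input fails with probability at most $1/4$.
On outcome $j$, the operator $\bra\Omega_{\mathrm{in},j}$ applies the isometry of $p'$ to the input,
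up to a scalar, while $\Theta$ acts only on unselected copies.
Measurements with unselected inputs also act only on unselected copies.
So on success the selected copies hold exactly the Choi state of the whole tree.
\end{proof}

\begin{lemma}\label{lem:height}
The isometry of an isometric tree of height at most $L$, where $L\ge4$,
is implemented by a circuit of depth $O(\log\log L)$ on $2^{O(L)}$ qubits.
\end{lemma}
\begin{proof}
We may assume that $L$ is a power of two.
Put $a_0=0$ and
\[
a_{j+1}=\min\{\lfloor3a_j/2\rfloor+1,\ \log_2L\},
\]
and stop at $\log_2L$.
This takes $O(\log\log L)$ steps.
Trees of height $1$ have circuits of constant size.
Apply Lemma~\ref{lem:step} to pass from height $h=L/2^{a_{j+1}}$ to height $L/2^{a_j}$,
so that
\[
k^2h=L\,2^{a_{j+1}-2a_j}\le2L\,2^{-a_j/2}.
\]
The $a_j$ are distinct, so these quantities sum to $O(L)$.
We obtain a heralded circuit within the stated bounds.

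It remains to remove the garbage, for which we follow an idea from \cite{GGJ}.
Add a vector $\ket\bot$ to every space,
and extend every isometry by $\ket\bot\mapsto\ket\bot\ket\bot$.
The new Choi state is a superposition, with coefficients $\Omega(1)$,
of the old Choi state $\chi$ and $\ket{\bot\cdots\bot}$.
The reference distinguishes the two.
On success, the heralded circuit for the extended tree outputs this superposition
tensored with some fixed garbage state $\nu$.
By Fact~\ref{fact:amp}, we can prepare both $\chi\otimes\nu$ and $\ket{\bot\cdots\bot}\otimes\nu$.
The second circuit lets us unprepare $\nu$ after running the first.
Now apply Fact~\ref{fact:choi}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
We first balance the vtree in the standard way.
A connected part with at most two boundary edges
is split at an edge that leaves at most $3/4$ of its vertices on each side.
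A part with three boundary edges is split, in two binary steps,
at the vertex where the paths between these edges meet.
That vertex carries no variable, and the remaining parts have at most two boundary edges.
This gives a vtree of height $O(\log n)$
in which every node $X$ is cut out by at most three old edges.
Hence $\dim V_X\le w^3$.

The inclusions $V_{X\cup Y}\to V_X\otimes V_Y$ form an isometric tree that prepares the state.
Cut it into layers of height $L$, giving $O(n)$ pieces.
By Lemma~\ref{lem:height}, each piece needs depth $O(\log\log L)$ and at most $2^{CL}$ qubits,
where $C$ depends only on $w$.
With $L=4+\lceil(\eps/C)\log_2n\rceil$ there are $O(1)$ layers,
which we apply one after another.
\end{proof}

\section{Related work}\label{sec:related}
\subsection{Weighted d-DNNF and decision diagrams}
The circuits of Hegeman, Lee and Laarman \cite{HLL} use one- and two-qubit gates
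and have size $O(|D|)$ and depth $O(\operatorname{depth}(D)\log|D|)$.
They extend the construction of Tanaka, Yamasaki and Murao \cite{TYM} for weighted FBDD.
Both results allow arbitrary width, and in that respect are more general than ours.
Both also use the unique certificate or path of an assignment in order to erase it.
We need bounded width and fan-out gates,
but we use neither determinism nor any evaluation of the representation on an assignment.

\subsection{Other related work}
\subsubsection{Shallow preparation of tensor network states}
An MPS of bounded bond dimension has a sequential circuit of linear depth \cite{Schon}
and an adaptive circuit of logarithmic depth \cite{Lu}.
Merging $\Theta(\log\log n)$ levels of a balanced tree into one isometry,
with Facts~\ref{fact:tools}(b) and~\ref{fact:choi},
gives depth $O(\log n/\log\log n)$ for both MPS and trees.
This is the bound that Theorems~\ref{thm:line} and~\ref{thm:tree} improve.

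Smaller depths were known for special classes.
Malz, Styliaris, Wei and Cirac \cite{Malz} prepare translation-invariant MPS
with error $\delta$ in adaptive depth $O(\log\log(n/\delta))$.
Constant depth was known under symmetry or correctability conditions on the tensors \cite{Smith,SV,SH,ZGS},
and for particular families such as W states \cite{BFLN}.
The MPS protocols among these work on a line with a bounded number of ancillas per site.
We make no claim about that more restrictive setting.
Arbitrary states and unitaries have constant-depth fan-out circuits \cite{Ros,NSY,Cao},
but on exponentially many qubits.

\subsubsection{Sources of the techniques}
Our induction on $r$ is inspired by Simon's factorization forests for finite semigroups \cite{Simon}.
Its main outside ingredient is Kitaev's theorem \cite{Kit}.
The filtering in Lemma~\ref{lem:perturb} is a form of quantum rejection sampling \cite{ORR},
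and amplitude amplification is used to merge tensor network pieces in \cite{STC}.
Nested port-based teleportation appears in \cite{BCG}.
Lemma~\ref{lem:symmetric} adapts generalized phase estimation \cite{Har}.

\begin{thebibliography}{99}
\bibitem{Bar} D.~A. Barrington.
Bounded-width polynomial-size branching programs recognize exactly those languages in $\mathsf{NC}^1$.
\emph{J. Comput. Syst. Sci.} 38, 1989.

\bibitem{BHMT} G.~Brassard, P.~H{\o}yer, M.~Mosca, and A.~Tapp.
Quantum amplitude amplification and estimation.
\emph{Contemp. Math.} 305, 2002.

\bibitem{BKP} D.~Browne, E.~Kashefi, and S.~Perdrix.
Computational depth complexity of measurement-based quantum computation.
\emph{TQC}, 2010.

\bibitem{BCG} H.~Buhrman, {\L}.~Czekaj, A.~Grudka, M.~Horodecki, P.~Horodecki, M.~Markiewicz, F.~Speelman, and S.~Strelchuk.
Quantum communication complexity advantage implies violation of a Bell inequality.
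\emph{PNAS} 113, 2016.

\bibitem{BFLN} H.~Buhrman, M.~Folkertsma, B.~Loff, and N.~Neumann.
State preparation by shallow circuits using feed forward.
\emph{Quantum} 8, 2024.

\bibitem{Cao} C.~Cao.
Mid-circuit measurements and feedforward implement every unitary exactly in constant depth.
arXiv:2610.06551, 2026.

\bibitem{GSLW} A.~Gily\'en, Y.~Su, G.~H. Low, and N.~Wiebe.
Quantum singular value transformation and beyond.
\emph{STOC}, 2019.

\bibitem{GGJ} L.~Gretta, M.~Gupta, and M.~R. Joshi.
$\mathsf{QAC}^0$ can prepare every logarithmic-qubit state.
arXiv:2609.17408, 2026.

\bibitem{Har} A.~W. Harrow.
\emph{Applications of coherent classical communication and the Schur transform to quantum information theory}.
PhD thesis, MIT, 2005.

\bibitem{HLL} S.~Hegeman, J.~H. Lee, and A.~Laarman.
Quantum state preparation for weighted d-DNNF.
arXiv:2610.02094, 2026.

\bibitem{HS} P.~H{\o}yer and R.~\v{S}palek.
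Quantum fan-out is powerful.
\emph{Theory Comput.} 1, 2005.

\bibitem{IH} S.~Ishizaka and T.~Hiroshima.
Quantum teleportation scheme by selecting one of multiple output ports.
\emph{Phys. Rev. A} 79, 042306, 2009.

\bibitem{Kit} A.~Kitaev.
Almost-idempotent quantum channels and approximate $C^*$-algebras.
arXiv:2405.02434, 2024.

\bibitem{Lu} T.-C. Lu, L.~A. Lessa, I.~H. Kim, and T.~H. Hsieh.
Measurement as a shortcut to long-range entangled quantum matter.
\emph{PRX Quantum} 3, 040337, 2022.

\bibitem{Malz} D.~Malz, G.~Styliaris, Z.-Y. Wei, and J.~I. Cirac.
Preparation of matrix product states with log-depth quantum circuits.
\emph{Phys. Rev. Lett.} 132, 040404, 2024.

\bibitem{NSY} B.~Nehoran, J.~Slote, and H.~Yuen.
All unitaries have constant depth quantum circuits.
arXiv:2609.40351, 2026.

\bibitem{ORR} M.~Ozols, M.~Roetteler, and J.~Roland.
Quantum rejection sampling.
\emph{ITCS}, 2012.

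\bibitem{Petz} D.~Petz.
Sufficiency of channels over von Neumann algebras.
\emph{Quart. J. Math.} 39, 1988.

\bibitem{Ros} G.~Rosenthal.
Query and depth upper bounds for quantum unitaries via Grover search.
arXiv:2111.07992, 2021.

\bibitem{SV} R.~Sahay and R.~Verresen.
Classifying one-dimensional quantum states prepared by a single round of measurements.
\emph{PRX Quantum} 6, 010329, 2025.

\bibitem{Schon} C.~Sch\"on, E.~Solano, F.~Verstraete, J.~I. Cirac, and M.~M. Wolf.
Sequential generation of entangled multiqubit states.
\emph{Phys. Rev. Lett.} 95, 110503, 2005.

\bibitem{Simon} I.~Simon.
Factorization forests of finite height.
\emph{Theoret. Comput. Sci.} 72, 1990.

\bibitem{Smith} K.~C. Smith, A.~Khan, B.~K. Clark, S.~M. Girvin, and T.-C. Wei.
Constant-depth preparation of matrix product states with adaptive quantum circuits.
\emph{PRX Quantum} 5, 030344, 2024.

\bibitem{SH} D.~T. Stephen and O.~Hart.
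Preparing matrix product states via fusion: constraints and extensions.
arXiv:2404.16360, 2024.

\bibitem{STC} G.~Styliaris, R.~Trivedi, and J.~I. Cirac.
Quantum circuit complexity of matrix-product unitaries.
arXiv:2508.08160, 2025.

\bibitem{TT} Y.~Takahashi and S.~Tani.
Collapse of the hierarchy of constant-depth exact quantum circuits.
\emph{Comput. Complexity} 25, 2016.

\bibitem{TYM} Y.~Tanaka, H.~Yamasaki, and M.~Murao.
Quantum state preparation via free binary decision diagram.
arXiv:2407.01671, 2024.

\bibitem{ZGS} Y.~Zhang, S.~Gopalakrishnan, and G.~Styliaris.
Characterizing matrix-product states and projected entangled-pair states preparable via measurement and feedback.
\emph{PRX Quantum} 5, 040304, 2024.
\end{thebibliography}

\appendix

\section{Amplifying small amplitudes}\label{app:boost}
\begin{proof}[Proof of Lemma~\ref{lem:boost}]
After computing a success flag, the circuit prepares
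$\sqrt p\ket1\phi+\sqrt{1-p}\ket0\nu$,
where $\phi$ is the desired state padded with zeros and $p\ge n^{-O(1)}$.
If $p\ge1/2$, apply Fact~\ref{fact:amp}.
Otherwise that fact shows that $\nu$ is shallow.

Run $k=\lfloor1/p\rfloor$ copies.
Exactly one flag is set with probability $kp(1-p)^{k-1}\ge1/(2e)$,
so we can amplify this event by Fact~\ref{fact:amp}.
Route the flagged copy to the first position, leaving the flags in place.
The result is $W_k\otimes\phi\otimes\nu^{\otimes(k-1)}$,
where $W_k$ is the uniform superposition of the strings of weight one.
The state $W_k$ is shallow by Fact~\ref{fact:tools}(a),(b).
Unprepare it and the copies of $\nu$.
\end{proof}

\section{Almost invertible channels}\label{app:rigid}
\begin{proof}[Proof of Lemma~\ref{lem:rigid}]
There are finitely many algebras of dimension $R$,
and the channels between them form compact sets.
Any limit of pairs $(E,F)$ with $\eta\to0$ is a pair of mutually inverse channels.
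Such channels are isomorphisms:
their adjoints are mutually inverse unital completely positive maps,
and hence $*$-isomorphisms by the Schwarz inequality.
So for small $\eta$ we may identify $\cA$ with $\cB$ by an isomorphism,
and assume that $F$ is within any prescribed constant of the identity.

Fix a block, with identity matrix $I_i$.
The part of $F$ that maps this block to itself has a Kraus operator $B$ close to $I_i$,
given by the top eigenvector of its Choi matrix.
In particular $\|B^{-1}\|=O(1)$.
Let $A_x$ be Kraus operators for the restriction of $E$ to the block.
Then the $A_xB$ belong to a family of Kraus operators for the restriction of $EF$,
whose Choi matrix is within $O(\eta)$ of $\ket{I_i}\bra{I_i}$.
Taking the trace on the orthogonal complement of $\ket{I_i}$ gives
\[
A_xB=c_xI_i+Z_x,\qquad\sum_x\|Z_x\|^2=O(\eta),
\]
for some scalars $c_x$.
After a unitary change of Kraus operators, $c_x=0$ for $x\ne1$.
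Hence $\sum_{x\ne1}\|A_x\|^2=O(\eta)$.
The part of $A_1$ that maps into other blocks also has squared norm $O(\eta)$.

Let $A$ be the part of $A_1$ that maps into our block.
The outputs of $E$ are block-diagonal, so there are no cross terms between these parts.
Thus $E$ is within $O(\eta)$ of $\rho\mapsto A\rho A^*$ on the block.
Since $E$ preserves the trace, $A^*A=I_i+O(\eta)$,
and so $A$ is within $O(\eta)$ of a unitary.
The direct sum of these unitaries over all blocks gives the isomorphism.
\end{proof}

\section{Port-based teleportation in constant depth}\label{app:ports}
\begin{lemma}\label{lem:symmetric}
Fix $d$ and $e$.
Every unitary $X$ on $\CC^e\otimes(\CC^d)^{\otimes K}$
that commutes with permutations of the last $K$ factors
is implemented in constant depth on $\poly(K)$ qubits.
\end{lemma}
\begin{proof}
By Schur--Weyl duality,
$g^{\otimes K}=\bigoplus_\lambda\rho_\lambda(g)\otimes I$ for $g\in U(d)$,
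and $X=\bigoplus_\lambda X_\lambda\otimes I$.
Here the $\rho_\lambda$ are inequivalent irreducible representations,
their dimensions $q_\lambda$ satisfy $\sum_\lambda q_\lambda^2=\poly(K)$,
and $X_\lambda$ acts on $\CC^e\otimes\CC^{q_\lambda}$.
By Schur orthogonality and Carath\'eodory's theorem,
there are $\poly(K)$ unitaries $g_i$ and probabilities $p_i$ for which the vectors
\[
f_{\lambda ab}=\sum_i\sqrt{q_\lambda p_i}\,\rho_\lambda(g_i)_{ab}\ket i
\]
are orthonormal.

The isometry $Z\colon\psi\mapsto\sum_i\sqrt{p_i}\ket i\otimes g_i^{\otimes K}\psi$
has constant depth:
prepare and fan out the index, apply Fact~\ref{fact:tools}(c) to each factor, and undo the fan-out.
Writing $\mu$ for a multiplicity label, we have
\[
Z\ket{\lambda,b,\mu}=q_\lambda^{-1/2}\sum_af_{\lambda ab}\otimes\ket{\lambda,a,\mu}.
\]
Let $\tilde X$ act as $X_\lambda$ on $\CC^e$ and the label $b$ of $f_{\lambda ab}$,
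and as the identity on the orthogonal complement.
Then $\tilde XZ=ZX$, and $\tilde X$ acts on $O(\log K)$ qubits.
Apply $Z$, apply $\tilde X$ by Fact~\ref{fact:tools}(c), and undo $Z$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ports}]
Put
\[
A=K^{-1/2}\sum_j\ket j\otimes\bra\Omega_{\mathrm{in},j},\qquad G=A^*A .
\]
The map $A$ is block-encoded in constant depth by preparing $j$,
moving port $j$ next to the input, and projecting the pair.

Let $\tau_1,\dots,\tau_{d^2-1}$ be an orthonormal basis of the traceless Hermitian matrices.
Let $J_a$ be the sum of $\tau_a$ over all ports,
let $J'_a$ be the same sum over the $K-1$ remaining ports,
and let $L_a=J_a-(\tau_a^T)_{\mathrm{in}}$.
Then
\[
AL_a=J'_aA,\qquad
G=\frac I{d^2}+\frac1{dK}\sum_a(\tau_a^T)_{\mathrm{in}}\,J_a .
\]
Let $Q$ and $\Theta$ be the spectral projections of $\sum_aL_a^2$ and $\sum_a(J_a')^2$, respectively,
for the interval $[0,K^{4/3}]$.
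Then $AQ=\Theta A$, so $Q$ commutes with $G$.
Also $\|J_aQ\|\le K^{2/3}+1$ in operator norm.
Hence the eigenvalues of $G$ on the range of $Q$ are $d^{-2}+O(K^{-1/3})$.
Let $t=d^{-2}+O(K^{-1/3})$ be an upper bound on them.

The operators $X_1=G^{1/2}Q/\sqrt t$ and $X_2=G^{-1/2}Q/(2d)$
are contractions that commute with permutations of the ports.
Lemma~\ref{lem:symmetric}, applied to their unitary dilations,
block-encodes them in constant depth.
Now $AX_2$ is $1/(2d)$ times the partial isometry $AG^{-1/2}Q$,
so Fact~\ref{fact:amp} block-encodes that partial isometry.
Applying $X_1$ first, we block-encode $AQ/\sqrt t=\Theta A/\sqrt t$.

Report ``fail'' if the projection of this block-encoding does not succeed, and report $j$ otherwise.
Outcome $j$ has Kraus operator $(Kt)^{-1/2}\bra\Omega_{\mathrm{in},j}\otimes\Theta$.
For maximally mixed ports, the total success probability is
$(d^2t)^{-1}\tr(\Theta)/d^{K-1}$.
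In the maximally mixed state, $\sum_a(J_a')^2$ has expectation $(d^2-1)(K-1)/d$.
So $\tr(\Theta)/d^{K-1}\ge1-dK^{-1/3}$ by Markov's inequality,
and the success probability is $1-O(K^{-1/3})$.
\end{proof}

\end{document}
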